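# Broyden's Convergence Theorem for Linear Systems by a Count of Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let Broyden's method be applied with unit steps to a nonsingular linear system of order $n$, starting from an error matrix $E_0$ of spectral norm less than one. Broyden proved that $r$ steps multiply the error norm by at most $(k/r^{1/2})^r$, for some $k$ depending only on $E_0$. We prove this by counting the dimension of the span of the steps not yet taken. The proof needs no potential function and no inequality of means, and it also yields Gay's result that $2n$ steps suffice. Our value of $k$ is larger than the one found inside Broyden's proof. The smaller value is recovered separately, by a known argument.

**1. Introduction.** The single-rank methods introduced in [1] solve a system of equations by correcting an approximate Jacobian after every step. We study them, in exact arithmetic, for the system

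$$f(x)\equiv Ax-b=0, \tag{1.1}$$

where $A$ is a real nonsingular matrix of order $n$. Write $f_i=f(x_i)$ and $y_i=f_{i+1}-f_i$. With unit steps, the iteration is

$$B_is_i=-f_i,\qquad x_{i+1}=x_i+s_i, \tag{1.2}$$

$$B_{i+1}=B_i+(y_i-B_is_i)w_i^T,\qquad w_i^Ts_i=1. \tag{1.3}$$

Once $f_i=0$ we put $s_i=w_i=0$ instead, so that nothing changes thereafter. Broyden's method is the choice $w_i=s_i/s_i^Ts_i$. The vector and matrix errors are

$$e_i=x_i-A^{-1}b,\qquad E_i=A^{-1}B_i-I. \tag{1.4}$$

We use $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and put $\varepsilon_i=\|e_i\|$ and $\sigma_0=\|E_0\|$.

The main result of Broyden's paper [2], his Theorem 2, states that if $\sigma_0<1$ then his method satisfies

$$\varepsilon_r\le (k/r^{1/2})^r\varepsilon_0,\qquad r\ge1, \tag{1.5}$$

for some constant $k$ depending on $E_0$. His proof follows the decrease of the Frobenius norm of $E_i$, introduces a parameter for each step, and maximises a product of polynomials in these parameters. The Frobenius norm also underlies the asymptotic results of [3], [8]. For nonlinear systems, under further hypotheses, rates of the form (1.5) were obtained by Griewank [6] with a line search, and by Lin, Ye and Zhang [7] without one.

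The simplest proof of (1.5) that we can draw from earlier work computes the decrease of the squared Frobenius norm at each step, sums these decreases, and applies the inequality of the arithmetic and geometric means. This is the scheme that Rodomanov and Nesterov [10, Theorem 3.2] use, with a trace potential, for symmetric updates.

The proof in Sections 2 and 3 replaces all three of these operations by one inclusion between subspaces, which shows that $e_{2n}=0$. Termination in $2n$ steps was discovered by Gay [4] and extended to rectangular systems by Gerber and Luk [5]. O'Leary [9] explained it by confining the residuals to nested subspaces of decreasing dimension, and we borrow that idea. Our contribution, new to our knowledge, is to take for these subspaces the spans of the remaining steps. They are nested by definition, and the loss of dimension takes only a few lines to prove. No result of the papers cited is assumed.

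Section 4, which is not needed for the theorem as Broyden states it, concerns the value of $k$.

**2. Single-Rank Methods with Unit Steps.** Since $f_i=Ae_i$ and $e_{i+1}=e_i+s_i$, Eq. (1.2) gives

$$e_i=-(I+E_i)s_i,\qquad e_{i+1}=-E_is_i. \tag{2.1}$$

Since $y_i=As_i$, Eq. (1.3) gives

$$E_{i+1}=E_iP_i,\qquad P_i=I-s_iw_i^T. \tag{2.2}$$

These standard relations are also the starting point of [2]. The following lemma uses only two properties of $P_i$: it annihilates $s_i$, and it changes any vector by a multiple of $s_i$.

LEMMA 1. *If the iteration* (1.2), (1.3) *is applied to the system* (1.1) *and every $B_i$ is nonsingular, then $e_r=0$ for $r\ge 2n$.*

*Proof.* Let $S_i$ be the span of $s_i,s_{i+1},\ldots$. For $j\ge i$, the matrix $P_j$ maps $S_i$ into itself. Hence, by Eqs. (2.1) and (2.2),

$$e_{j+1}=-E_{i+1}\,(P_{i+1}\cdots P_{j-1}s_j)\in E_{i+1}S_i,\qquad j\ge i+1,$$

the product of the $P$'s being empty when $j=i+1$. The subspace $E_{i+1}S_i$ thus contains $e_{i+2},e_{i+3},\ldots$, and therefore their successive differences $s_{i+2},s_{i+3},\ldots$. That is,

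$$S_{i+2}\subseteq E_{i+1}S_i. \tag{2.3}$$

But $s_i\in S_i$ and $E_{i+1}s_i=0$, so $\dim S_{i+2}<\dim S_i$ whenever $s_i\ne0$.

If $e_{2n}\neq0$, none of $s_0,\ldots,s_{2n}$ vanishes, and

$$n\ge\dim S_0>\dim S_2>\cdots>\dim S_{2n}\ge1.$$

This places $n+1$ distinct integers between $1$ and $n$, which is impossible. So $e_{2n}=0$, and all later errors vanish too. ∎

**3. Broyden's Method.** It remains only to bound the first $2n$ errors, and a one-step estimate, which also appears in [2], is enough for this.

THEOREM 1. *Let Broyden's method be applied with unit steps to the system* (1.1), *and let $\sigma_0<1$. Then every $B_i$ is nonsingular, and inequality* (1.5) *holds with*

$$k=(2n)^{1/2}\gamma,\qquad \gamma=\sigma_0/(1-\sigma_0).$$

*Proof.* Here each $P_i$ is an orthogonal projection. By induction, Eq. (2.2) gives $\|E_i\|\le\sigma_0<1$, so that $B_i=A(I+E_i)$ is nonsingular and the next step is defined. From Eqs. (2.1),

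$$\varepsilon_i\ge(1-\sigma_0)\|s_i\|,\qquad \varepsilon_{i+1}\le\sigma_0\|s_i\|, \tag{3.1}$$

whence $\varepsilon_r\le\gamma^r\varepsilon_0$. If $r<2n$, then $\gamma\le k/r^{1/2}$ and (1.5) follows. If $r\ge2n$, then $\varepsilon_r=0$ by Lemma 1. ∎

The constant is determined by the order and the norm of $E_0$, so this is Theorem 2 of [2], under the same hypotheses. We add three observations.

First, the algorithm is written in [2] in terms of $H_i=B_i^{-1}$, as

$$H_{i+1}=H_i-(H_iy_i-s_i)s_i^TH_i/s_i^TH_iy_i .$$

This is Eq. (1.3) inverted by the Sherman–Morrison formula. Its denominator equals $\|s_i\|^2\det B_{i+1}/\det B_i$, which by Theorem 1 cannot vanish before the solution is reached. The two forms therefore generate the same iterates.

Second, $n$ may be replaced in Theorem 1 by the rank $\rho$ of $E_0$. By Eqs. (2.1) and (2.2), all of $e_1,e_2,\ldots$ lie in the range of $E_0$, so $\dim S_1\le\rho$. Counting along $S_1,S_3,\ldots,S_{2\rho+1}$ then gives $e_r=0$ for $r>2\rho$.

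Third, the square root plays no special part so long as $k$ is left unspecified. For any positive sequence $\{m_r\}$, the same proof gives $\varepsilon_r\le(k/m_r)^r\varepsilon_0$ with $k=\gamma\max_{1\le r<2n}m_r$.

**4. The Choice of $k$.** Let $\phi_i$ denote the Frobenius norm of $E_i$. Broyden's statement does not name a constant, but his proof produces $\phi_0/(1-\sigma_0)$. Since $\phi_0\le n^{1/2}\sigma_0$, this gives a better bound than Theorem 1 before termination. We recover it by the summation argument described in Section 1, which we regard as known. For this particular constant we claim no further simplification.

THEOREM 2. *Under the hypotheses of Theorem* 1, *inequality* (1.5) *also holds with $k=\phi_0/(1-\sigma_0)$.*

*Proof.* We may suppose that $\varepsilon_r>0$, so that $s_i\ne0$ for $i<r$. Put $a_i=\varepsilon_{i+1}/\|s_i\|$. Postmultiplication by $P_i$ removes from each row of $E_i$ its component along $s_i$. Pythagoras' theorem, summed over the rows, gives

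$$\phi_i^2-\phi_{i+1}^2=\|E_is_i\|^2/\|s_i\|^2=a_i^2 .$$

Thus $\sum_{i<r}a_i^2\le\phi_0^2$. By (3.1) and the inequality of the means,

$$(1-\sigma_0)^r\,\frac{\varepsilon_r}{\varepsilon_0}\le\prod_{i<r}a_i\le\Big(\frac1r\sum_{i<r}a_i^2\Big)^{r/2}\le(\phi_0/r^{1/2})^r.\qquad∎$$

The inequality of the means is inherent in this constant, for it can be deduced from Theorem 2. Given positive numbers $c_0,\ldots,c_{r-1}$, let $n=r+1$, let $z_0,\ldots,z_r$ be the coordinate vectors, and put

$$W_i=\sum_{j=i}^{r-1}c_jz_{j+1}z_j^T .$$

Apply Broyden's method with $A=I$, $b=0$, $x_0=z_0$ and $E_0=tW_0$, where $t>0$ is small. We claim that, as $t\to0$,

$$t^{-1}E_i\to W_i,\qquad t^{-i}e_i\to c_0\cdots c_{i-1}z_i,\qquad 0\le i\le r. \tag{4.1}$$

This is clear for $i=0$. If it holds for some $i<r$, the first of Eqs. (2.1) gives $t^{-i}s_i\to-c_0\cdots c_{i-1}z_i$, so that $P_i\to I-z_iz_i^T$. The second of Eqs. (2.1), together with Eq. (2.2), then gives (4.1) for $i+1$.

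Now $\sigma_0=t\max_jc_j$ and $\phi_0^2=t^2\sum_jc_j^2$. Dividing the bound of Theorem 2 by $t^r$ and letting $t\to0$, we obtain

$$c_0\cdots c_{r-1}\le\Big(\frac1r\sum_{j<r}c_j^2\Big)^{r/2},$$

which is the inequality of the means for the numbers $c_j^2$.

The same example shows that the factor $(2n)^{1/2}$ in Theorem 1 has the right order. When every $c_j=1$, (4.1) gives $\varepsilon_r/(\gamma^r\varepsilon_0)\to1$ for $r=n-1$. Hence, if (1.5) holds with $k=C\gamma$ for all systems of order $n\ge2$ with $\sigma_0<1$, then $C\ge(n-1)^{1/2}$.

---

1. C. G. BROYDEN, "A class of methods for solving nonlinear simultaneous equations," *Math. Comp.*, v. 19, 1965, pp. 577–593.
2. C. G. BROYDEN, "The convergence of single-rank quasi-Newton methods," *Math. Comp.*, v. 24, 1970, pp. 365–382.
3. C. G. BROYDEN, J. E. DENNIS, JR. & J. J. MORÉ, "On the local and superlinear convergence of quasi-Newton methods," *J. Inst. Math. Appl.*, v. 12, 1973, pp. 223–245.
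4. D. M. GAY, "Some convergence properties of Broyden's method," *SIAM J. Numer. Anal.*, v. 16, 1979, pp. 623–630.
5. R. R. GERBER & F. T. LUK, "A generalized Broyden's method for solving simultaneous linear equations," *SIAM J. Numer. Anal.*, v. 18, 1981, pp. 882–890.
6. A. GRIEWANK, "The 'global' convergence of Broyden-like methods with a suitable line search," *J. Austral. Math. Soc. Ser. B*, v. 28, 1986, pp. 75–92.
7. D. LIN, H. YE & Z. ZHANG, "Explicit superlinear convergence rates of Broyden's methods in nonlinear equations," arXiv:2109.01974, 2021.
8. J. J. MORÉ & J. A. TRANGENSTEIN, "On the global convergence of Broyden's method," *Math. Comp.*, v. 30, 1976, pp. 523–540.
9. D. P. O'LEARY, "Why Broyden's nonsymmetric method terminates on linear equations," *SIAM J. Optim.*, v. 5, 1995, pp. 231–235.
10. A. RODOMANOV & YU. NESTEROV, "Rates of superlinear convergence for classical quasi-Newton methods," *Math. Program.*, v. 194, 2022, pp. 159–190; arXiv:2003.09174.
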